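# One Banded Koopman Layer Is Universal

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the deep Koopman-layered model of Hashimoto and Iwata on the $d$-dimensional torus is universal with one layer, one Toeplitz factor, and $2d+7$ complex parameters. The positions of the nonzero diagonals depend only on $d$. Only the number of Fourier functions grows with the accuracy. The known universality theorem, in contrast, uses dense Toeplitz factors whose number grows with the dimension of the approximation space. For nonautonomous systems, our result gives one layer per time step. We also study exact representation on the cube of frequencies up to $K$, and show that the minimal number of layers of bandwidth $b\ge2$ is of order $(K/b)^d$.

## 1 Introduction

Koopman operators turn nonlinear dynamics into linear maps on function spaces (Koopman, 1931). They are usually estimated on the span of finitely many dictionary functions (Williams et al., 2015). Hashimoto and Iwata (2024) took Fourier functions as the dictionary, so that Koopman generators are described by Toeplitz and diagonal matrices. Their deep Koopman-layered model applies $J$ exponentials of such generators to a fixed function $v$, and each generator contains products of $R$ Toeplitz matrices. Their main theorem says that, for any nonzero $v$ of mean zero, the model approximates every nonzero square-integrable function of mean zero.

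That theorem does not restrict the architecture. Its proof writes an arbitrary matrix as a generator, using the Toeplitz factorization of Ye and Lim (2016). With $n$ Fourier functions, this takes on the order of $n$ dense factors, and hence at least on the order of $n^2$ parameters. The experiments of Hashimoto and Iwata, on the other hand, use $R=1$ and few nonzero diagonals. To our knowledge, universality under these restrictions has not been established.

Better factorization theorems cannot close this gap. Ye and Lim showed that a generic $n\times n$ matrix needs $\lfloor n/2\rfloor+1$ ordinary Toeplitz factors and that $4\lfloor n/2\rfloor+5$ always suffice. García-Marco et al. (2025) showed that some matrices need more than the generic number. Universality is also known for neural networks with Toeplitz weights (Liu et al., 2024) and with diagonal plus low-rank weights (Chen et al., 2026), but there the width or depth grows with the accuracy. Universal networks with a fixed number of parameters exist for suitably designed activation functions (Maiorov and Pinkus, 1999; Yarotsky, 2021; Shen et al., 2021; Cheng et al., 2026). The Koopman-layered model has no activation function to design, so these constructions do not apply to it.

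In this paper, we show that a single Koopman layer with a fixed band is already universal. From Yarotsky (2021) and Shen et al. (2021) we borrow the idea of storing many numbers in one parameter through an irrational winding on a torus. In our setting the winding comes from the eigenvalues of the truncated generator. The main work is to turn the resulting phases into arbitrary Fourier coefficients of the output. No Toeplitz factorization theorem is used.

The contributions are the following.

- We prove universality with $J=R=1$ and $2d+7$ parameters, in every dimension and for every nonzero $v$ of mean zero (Theorem 1). The values of $J$ and $R$ are the least possible, and the number of diagonals is optimal up to an absolute constant factor.
- For nonautonomous systems, one such layer per time step suffices (Corollary 2). With two layers, the approximation space need only be seven times as large as that of ordinary Fourier truncation (Corollary 3).
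- For exact representation on a cube of frequencies, we determine the trade-off between depth and bandwidth up to constants depending on $d$ (Theorem 13). The number of parameters is then linear in the dimension of the space.

## 2 Preliminary

**Notations.** Let $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ carry the normalized Lebesgue measure. Put $q_l(x)=\mathrm e^{\mathrm il\cdot x}$ for $l\in\mathbb Z^d$, and let $L_0^2(\mathbb T^d)$ be the closed span of the $q_l$ with $l\ne0$. The unit vectors of $\mathbb Z^d$ are $e_1,\dots,e_d$.

For a finite set $N\subset\mathbb Z^d\setminus\{0\}$, the standard basis of $\mathbb C^N$ is $(\mathbf 1_l)_{l\in N}$. Define $Q_Nu=\sum_{l\in N}u_lq_l$ and $P_N=Q_NQ_N^*$. For $U\subset N$, we view $\mathbb C^U$ as a subspace of $\mathbb C^N$, with coordinate projection $\Pi_U$. A sequence $a=(a_m)_{m\in\mathbb Z^d}$ defines the Toeplitz matrix $T(a)=[a_{l-l'}]_{l,l'\in N}$. For an integer $K\ge1$, we write
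$$W=\{-K,\dots,K\}^d\setminus\{0\},\qquad n=|W|,\qquad c=(K,\dots,K).$$
A *regular zero* of a smooth map is a zero at which its real differential is surjective.

**Koopman generator and operator.** The Koopman operators of a flow $g$ act by $v\mapsto v\circ g(t,\cdot)$. If the $k$th component of the vector field is $\sum_ma^k_mq_m$, their generator is $L=\sum_{k,m}a^k_mq_m\partial_k$. Therefore
$$Q_N^*LQ_N=\sum_{k=1}^dT(a^k)D_k,\qquad D_k=\operatorname{diag}(\mathrm il_k)_{l\in N}.$$

**Kronecker's theorem.** Let $\lambda,\varphi\in\mathbb R^N$. Suppose that $\rho\cdot\varphi=0$ for every $\rho\in\mathbb Z^N$ with $\rho\cdot\lambda=0$. Then $(\mathrm e^{\mathrm i\varphi_l})_l$ lies in the closure of $\{(\mathrm e^{\mathrm i\tau\lambda_l})_l\mid\tau\in\mathbb R\}$.

## 3 Banded Koopman-layered model

### 3.1 Generators with one banded Toeplitz factor

The model of Hashimoto and Iwata (2024) is
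$$\mathbf G=Q_N\mathrm e^{\mathbf L_1}\cdots\mathrm e^{\mathbf L_J}Q_N^*v,\tag{1}$$
where each $\mathbf L_j$ has the form $\sum_kA_1^k\cdots A_R^kD_k$ with complex Toeplitz matrices $A_i^k$. We take $R=1$ and prescribe a finite set $M\subset\mathbb Z^d$ of diagonals:
$$\mathcal L(N,M)=\Big\{\sum_{k=1}^dT(a^k)D_k\ \Big|\ \operatorname{supp}a^k\subset M\Big\}.$$

For universality, a subspace of this space is enough. Let
$$M_+=\{e_1,2e_1,3e_1,4e_1\}\cup\{e_2,\dots,e_d\},\qquad M_\star=\{0\}\cup M_+\cup(-M_+),$$
so that $|M_\star|=2d+7$. Fix once and for all $\theta=(1,\theta_2,\dots,\theta_d)$, with $\theta_2,\dots,\theta_d\in(0,1)$ algebraically independent over $\mathbb Q$. We call $h(l)=\theta\cdot l$ the *height* of $l$. Distinct indices have distinct heights, and $c$ is the highest point of $W$. Put $D=\operatorname{diag}(h(l))_{l\in N}$ and
$$\mathcal L_\star(N)=\{T(a)D\mid\operatorname{supp}a\subset M_\star\}.$$
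Taking $a^k=-\mathrm i\theta_ka$ shows that $\mathcal L_\star(N)\subset\mathcal L(N,M_\star)$. A generator in $\mathcal L_\star(N)$ has $2d+7$ complex parameters, whatever the size of $N$.

### 3.2 Choice of the index set

We attach a one-dimensional tail to the cube. With $c_s=c+se_1$ and $c'=c_{14n}$, define
$$N_0=W\cup\{c_{7k-3},\,c_{7k-1},\,c_{7k}\mid1\le k\le2n\},$$
$$N_r=N_0\cup\{c_{14n+5k-1},\,c_{14n+5k}\mid1\le k\le r\}.$$
Thus $|N_r|=7n+2r$, and $c'$ is the highest point of $N_0$. Starting from $c$, the gaps between consecutive points of the tail are $(4,2,1)$ repeated $2n$ times, followed by $(4,1)$ repeated $r$ times.

Call $l\to l-m$ an *edge* if $m\in M_+$ and both points lie in $N_r$. The list of gaps shows two facts.

- The edges starting outside $W$ are the steps between consecutive points of $c,c_4,c_6,c_7,\dots$, together with the $2n$ shortcuts $c_{7k}\to c_{7k-3}$.
- Two edges of equal length never meet at a point outside $W$.

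All proofs are given in Appendix A.

## 4 Universality

Our main result is the following.

**Theorem 1.** *For each $d,K\ge1$ there is an integer $r$ with the following property. Let $v\in L_0^2(\mathbb T^d)$ satisfy $P_Wv\neq0$. Then, for one of the two sets $N=N_r$ and $N=-N_r$, every $f\in L_0^2(\mathbb T^d)$ satisfies*
$$\inf_{\mathbf L\in\mathcal L_\star(N)}\|f-Q_N\mathrm e^{\mathbf L}Q_N^*v\|\le\|f-P_Wf\|+\|v-P_Wv\|.\tag{2}$$
*In particular, given $v,f\in L_0^2(\mathbb T^d)$ with $v\ne0$ and given $\epsilon>0$, there are a finite set $N\subset\mathbb Z^d\setminus\{0\}$ and a single $\mathbf L\in\mathcal L_\star(N)$ with $\|f-Q_N\mathrm e^{\mathbf L}Q_N^*v\|\le\epsilon$.*

The last assertion is the universality theorem of Hashimoto and Iwata, with the added conclusions that $J=R=1$ and that the band is fixed.

For a nonautonomous system with flows $g_1,\dots,g_J$, the targets are $f_j=v\circ g_J(t_J,\cdot)\circ\cdots\circ g_j(t_j,\cdot)$. Hashimoto and Iwata approximate them with an unspecified number of layers per time step, while their training algorithm uses one. The next result shows that one suffices.

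**Corollary 2.** *Let $v,f_1,\dots,f_J\in L_0^2(\mathbb T^d)$ with $v\ne0$, and let $\epsilon>0$. There are a finite set $N\subset\mathbb Z^d\setminus\{0\}$ and $\mathbf L_1,\dots,\mathbf L_J\in\mathcal L_\star(N)$ such that*
$$\|f_j-Q_N\mathrm e^{\mathbf L_j}\cdots\mathrm e^{\mathbf L_J}Q_N^*v\|\le\epsilon\qquad(j=1,\dots,J).$$

We do not estimate $r$ in Theorem 1. However, one can take $r=0$ if $v$ is generic or if a second layer is allowed.

**Corollary 3.** *Let $N=N_0$, so that $|N|=7|W|$, and let $v,f\in L_0^2(\mathbb T^d)$. If the Fourier coefficient of $v$ at $c'$ is nonzero, then (2) holds. If only $P_Wv\ne0$ is assumed, then (2) holds with $\mathrm e^{\mathbf L}$ replaced by $\mathrm e^{\mathbf L_1}\mathrm e^{\mathbf L_2}$, where $\mathbf L_1,\mathbf L_2\in\mathcal L_\star(N)$.*

The number of diagonals cannot be reduced by more than a constant factor. Also, a single layer with a fixed band needs about $|W|$ extra frequencies to control all coefficients in $W$.

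**Proposition 4.**

*(a) Let $|M|\le d$ and $v=q_{e_1}$. Then some $q_l$ with $l\neq0$ is orthogonal to every model (1) whose Toeplitz factors have diagonals in $M$, for all $N$, $J$ and $R$.*

*(b) Let $W\subset N$ and $u\in\mathbb C^N$. If the closure of $\{\mathrm e^{\mathbf L}u\mid\mathbf L\in\mathcal L(N,M)\}$ contains a translate of $\mathbb C^W$, then $|N|\ge2|W|-2d|M|$.*

**Remark 5.** If $f$ and $v$ have Sobolev regularity $s>0$, the right-hand side of (2) is $O(K^{-s})$. By Corollary 3, two layers then reach accuracy $\epsilon$ with $|N|=O(\epsilon^{-d/s})$ and $4d+14$ parameters.

Theorem 1 and both corollaries follow from a finite-dimensional statement.

**Proposition 6.** *There is $r_0=r_0(d,K)$ such that the following holds. Let $N=N_r$ and $u\in\mathbb C^N\setminus\{0\}$, and let $l_0$ be the highest point of the support of $u$. Assume either*

*(i) $h(l_0)\ge h(c')$, or*

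*(ii) $h(l_0)>0$ and $r\ge r_0$.*

*Then the closure of $\{\mathrm e^{\mathbf L}u\mid\mathbf L\in\mathcal L_\star(N)\}$ contains $u+\mathbb C^W$.*

We now describe the steps of its proof. Let $N=N_r$, and let $\mathcal E$ be the closure of $\{\mathrm e^{\mathbf L}\mid\mathbf L\in\mathcal L_\star(N)\}$ in $\mathbb C^{N\times N}$. For $t>0$, the classical diagonal similarity of Toeplitz matrices (Schmidt and Spitzer, 1960) reads
$$t^DT(a)t^{-D}=T\big((t^{h(m)}a_m)_m\big).\tag{3}$$
Hence $\mathcal E$ is invariant under conjugation by $t^D$. We first find a family in $\mathcal E$ with many free phases. We then show that the phases control the coefficients in $W$ locally. Finally, (3) magnifies this local control and suppresses its side effects on the tail.

The base point of the construction is the matrix $H\in\mathcal L_\star(N)$ given by
$$H\mathbf 1_l=h(l)\Big(\mathbf 1_l+\sum_{m\in M_+}\alpha_m\mathbf 1_{l-m}\Big),$$
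where basis vectors with indices outside $N$ are read as zero. It is triangular in the order of heights and has the simple eigenvalues $h(l)$. Write $H=XDX^{-1}$, with $X$ triangular and $X_{l,l}=1$. The subspaces $\mathbb C^W$ and $\mathbb C^{N_0}$ are invariant, and we denote the restrictions by $H_W$ and $H_{N_0}$.

**Lemma 7.** *The numbers $\alpha_m$ can be chosen with modulus one, independently of $r$, so that the following hold.*

*(a) The vector $\mathbf 1_c$ is cyclic for $H_W$, and $\mathbf 1_{c'}$ is cyclic for $H_{N_0}$.*

*(b) There is a polynomial $Z$ of degree $2n$, with all zeros strictly on the same side of the real axis, such that for each $j\in N$ with $h(j)\ge h(c')$,*
$$\Pi_W(\lambda-H)^{-1}\mathbf 1_j=\frac{C_jZ(\lambda)}{\prod_{l\in N\setminus W,\ h(l)\le h(j)}(\lambda-h(l))}\,(\lambda-H_W)^{-1}\mathbf 1_c\tag{4}$$
*with a constant $C_j\neq0$.*

We fix such a choice. The free phases are indexed by the upper part of the tail. Put
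$$N^+=\{c_s\in N\mid s\ge7n\},\qquad\mathcal F=\Big\{\varphi\in\mathbb R^N\ \Big|\ \operatorname{supp}\varphi\subset N^+,\ \sum_l\varphi_l=0\Big\}.$$
Inside matrix products, $\varphi$ stands for $\operatorname{diag}(\varphi)$.

Let $\mathcal B$ be a small open ball around zero in the real vector space of sequences $a$ supported in $M_\star\setminus\{0\}$ with $a_{-m}=\overline{a_m}$. For $a\in\mathcal B$, the matrix $I+T(a)$ is positive definite, so $\widehat H(a)=(I+T(a))D$ is similar to a Hermitian matrix. We take $\mathcal B$ so small that its eigenvalues $\lambda_l(a)$ are simple. They are real-valued and real-analytic, with $\lambda_l(0)=h(l)$.

Analytic perturbation is a standard way to remove rational relations between eigenvalues in quantum control (Chambrion et al., 2009; Privat and Sigalotti, 2010). Here the perturbations form a space of bounded dimension, and we distinguish the eigenvalues by their branch points.

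**Lemma 8.** *If $\rho\in\mathbb Z^N$ and $\sum_l\rho_l\lambda_l(a)=0$ for all $a\in\mathcal B$, then $\rho$ is constant on $N^+$.*

Together with Kronecker's theorem, this gives two families of limits of single layers.

**Lemma 9.**

*(a) For every $\varphi\in\mathcal F$, we have $X\mathrm e^{\mathrm i\varphi}X^{-1}\in\mathcal E$.*

*(b) Let $\beta>0$. For small $\delta>0$ there are continuous maps $E_\delta:\mathcal F\to\mathcal E$ such that, uniformly in $\varphi$,*
$$E_\delta(\varphi)\,\delta^D\to X\mathrm e^{\mathrm i\varphi}\beta^DD^{-1}X^*D\qquad(\delta\to0).$$

The first family handles case (i) of Proposition 6, and the second handles case (ii). The next two lemmas give the local control in these two cases.

**Lemma 10.** *If $l_0\in N$ and $h(l_0)\ge h(c')$, then the real-linear map $\mathcal F\to\mathbb C^W$, $\varphi\mapsto\Pi_WX\varphi X^{-1}\mathbf 1_{l_0}$, is surjective.*

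**Lemma 11.** *There are $\beta>1$ and $r_0$, depending only on $d$ and $K$, such that for all $r\ge r_0$ and $l_0\in N_0$, the map*
$$\mathcal F\to\mathbb C^{N_0},\qquad\varphi\mapsto\Pi_{N_0}X\mathrm e^{\mathrm i\varphi}\beta^DD^{-1}X^*\mathbf 1_{l_0}$$
*has a regular zero.*

The last lemma performs the magnification.

**Lemma 12.** *Let $h_*\in\mathbb R\setminus h(N)$ and $U=\{l\in N\mid h(l)<h_*\}$. Suppose that continuous maps $\Psi_t:\mathcal F\to\mathbb C^N$ converge locally uniformly to a smooth map $\Psi$ as $t\to\infty$, and that $\Pi_U\Psi$ has a regular zero. Then for every $w\in\mathbb C^U$ there are $\varphi_t\in\mathcal F$ with $t^{h_*-D}\Psi_t(\varphi_t)\to w$.*

## 5 Exact representation

A bounded number of parameters cannot represent all vectors of a large space exactly. We now ask how deep the model must be for exact representation on the cube $W$ itself, with no tail.

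Let $M_b=\{-b,\dots,b\}^d$. Let $J(K,b)$ be the least $J$ such that, for all $u,w\in\mathbb C^W\setminus\{0\}$, there are $\mathbf L_1,\dots,\mathbf L_J\in\mathcal L(W,M_b)$ with $\mathrm e^{\mathbf L_1}\cdots\mathrm e^{\mathbf L_J}u=w$. Bandwidth $b=2K$ already allows every Toeplitz matrix on $W$.

**Theorem 13.** *For $d\ge1$ and $2\le b\le2K$,*
$$\frac1d\Big(\frac{2K}{3b}\Big)^d\le J(K,b)\le15\Big(\frac{8K}{b}\Big)^d.$$

Thus, whenever $P_Wv$ and $P_Wf$ are nonzero, the model with $N=W$ and $R=1$ can output $P_Wf$ exactly. At every bandwidth in this range, it does so with at most $15d\cdot12^d|W|$ parameters, and at least $|W|$ parameters are necessary.

The proof generates high Fourier modes by Lie brackets of low ones, as in geometric control (Agrachev and Sarychev, 2020). It then passes from generic to arbitrary group elements as Ye and Lim (2016) do.

## 6 Conclusion and limitation

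Universality of the Koopman-layered model needs neither depth, nor products of Toeplitz matrices, nor a growing band. One layer with $2d+7$ parameters suffices. For exact representation, depth and bandwidth can be exchanged at a total parameter count linear in the dimension.

These results concern expressive power only. Theorem 1 does not bound the size or precision of the parameters, or the norm of $\mathrm e^{\mathbf L}$. It therefore gives no guarantee for training, generalization, or the number of Krylov iterations. As in the theorem of Hashimoto and Iwata, the coefficients are complex and need not come from a real vector field. We leave open whether real vector fields suffice at bounded depth and bandwidth, and whether one layer with $|N|=O(|W|)$ suffices for every $v$.

# Appendix

## A Proofs

We prove the lemmas first, then the universality results, and finally Proposition 4 and Theorem 13.

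We use an elementary fact about a matrix $A$ with simple spectrum. A vector $y$ is cyclic for $A$ if and only if $(\lambda-A)^{-1}y$ has a pole at every eigenvalue. In that case, the entries of $\det(\lambda-A)(\lambda-A)^{-1}y$ form a basis of the polynomials of degree less than the size of $A$.

### Proof of Lemma 7

Since $H$ is triangular, its resolvent is a finite sum over paths of edges:
$$[(\lambda-H)^{-1}]_{l,j}=\frac1{\lambda-h(l)}\sum_{j=z_0\to\cdots\to z_s=l}\ \prod_{i=0}^{s-1}\frac{\alpha_{z_i-z_{i+1}}h(z_i)}{\lambda-h(z_i)}.\tag{5}$$
For $l\in W$, let $S_l(\alpha)$ be the residue of the $(l,c)$-entry at $h(l)$. It is a polynomial in $\alpha$. We first show that it is not the zero polynomial.

Suppose $d=1$, and put $\alpha_3=\alpha_4=0$. If $l>0$, exactly one path from $c$ to $l$ has no step of length two. If $l<0$, exactly one path has a single such step, because that step must be $1\to-1$. In both cases the corresponding monomial has a nonzero coefficient.

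Suppose $d\ge2$. Put $\alpha_{e_k}=1$ for all $k$ and set the other $\alpha_m$ to zero. Then $S_l$ becomes
$$\sum_{c=z_0\to\cdots\to z_s=l}\ \prod_{i=0}^{s-1}\frac{\theta\cdot z_i}{\theta\cdot(l-z_i)},\tag{6}$$
where the paths have steps $-e_k$ and avoid the origin. This is a rational function of $\theta$ over $\mathbb Q$, homogeneous of degree zero. By algebraic independence, it suffices to show that it is nonzero when $\theta_1,\dots,\theta_d$ are indeterminates.

After permuting coordinates, assume $l_1\ne0$. Substitute $\theta_k=t^{k-1}$ and compare orders of vanishing at $t=0$. Let $\pi_0$ be the path that makes all its steps in the first coordinate, then all in the second, and so on. It avoids the origin.

The order of $\theta\cdot(l-z)$ is the number of initial coordinates in which $z$ agrees with $l$. The path $\pi_0$ maximizes this number at every time, and every other path falls short at some time before the end. So the denominator of $\pi_0$ has strictly the largest order.

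If $l_1>0$, the numerator of $\pi_0$ has order zero. If $l_1<0$, every path visits a point with first coordinate zero, so every numerator has order at least one. The only such point on $\pi_0$ is $(0,K,\dots,K)$, which gives order exactly one. In either case, the term of $\pi_0$ has strictly the smallest order in (6), and the sum is nonzero.

A nonzero polynomial vanishes only on a null subset of the torus $\{|\alpha_m|=1\}$. We can therefore choose $\alpha$ on this torus with all $S_l(\alpha)\ne0$ and
$$\kappa:=\alpha_{e_1}\alpha_{2e_1}/\alpha_{3e_1}\notin\mathbb R.$$
Then $\mathbf 1_c$ is cyclic for $H_W$.

Now let $h(j)\ge h(c')$. A path from $j$ into $W$ descends the tail and enters $W$ at $c$. On the tail, its only choices are whether to visit $c_{7k-1}$ between $c_{7k}$ and $c_{7k-3}$. With $s_k=h(c_{7k-1})>0$, the two alternatives contribute
$$\alpha_{3e_1}(s_k+1)+\frac{\alpha_{e_1}(s_k+1)\,\alpha_{2e_1}s_k}{\lambda-s_k}=\alpha_{3e_1}(s_k+1)\frac{\lambda-(1-\kappa)s_k}{\lambda-s_k}.$$
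Hence (5) gives (4) with $Z(\lambda)=\prod_{k=1}^{2n}(\lambda-(1-\kappa)s_k)$, which proves (b).

Finally, take $j=c'$ in (4). Since $Z$ has no real zero, the $c$-entry has a pole at $h(l)$ for each $l\in N_0\setminus W$. For $l\in W$, the $l$-entry has a pole at $h(l)$. Thus $\mathbf 1_{c'}$ is cyclic for $H_{N_0}$. $\square$

### Proof of Lemma 8

Fix $m\in\{1,2,4\}$. Take $a_{me_1}=a_{-me_1}=\zeta$, with all other entries of $a$ zero. Then $\widehat H(a)$ is block diagonal, with one block for each maximal arithmetic progression of step $me_1$ in $N$. By Section 3.2, each progression is a single point, a pair of tail points, or a subset of $W\cup\{c_4\}$. We compare the radii of convergence of the eigenvalues as power series in $\zeta$.

A single point has a constant eigenvalue.

On $W\cup\{c_4\}$, we have $|h|\le\eta:=h(c)+4$. In such a block, the diagonal entries are at least $m$ apart and the off-diagonal part has norm at most $2\eta|\zeta|$. For complex $|\zeta|<m/(4\eta)$, each open disc of radius $m/2$ around a diagonal entry therefore contains exactly one eigenvalue of the block. These eigenvalues have radius of convergence at least $m/(4\eta)$.

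A pair with heights $s$ and $s+m$ has the eigenvalues
$$s+\frac m2\pm\frac12\sqrt{m^2+4s(s+m)\zeta^2}.$$
If $\rho$ takes the same value at the two points, their contribution to $\sum_l\rho_l\lambda_l$ is constant. Otherwise the contribution has radius of convergence exactly $m/(2\sqrt{s(s+m)})$, which strictly decreases in $s$.

Since $h(c)\le dK\le n/2$ and $n\ge2$, a pair in $N^+$ has $s\ge h(c)+7n\ge2\eta$. Its radius is thus less than $m/(4\eta)$.

Suppose that $\rho$ takes different values on some pair in $N^+$, and choose the highest such pair. Its contribution has a strictly smaller radius of convergence than that of every other block. This is impossible, since the contributions sum to the zero series.

Any two consecutive points of $N^+$ form such a pair for some $m\in\{1,2,4\}$. Hence $\rho$ is constant on $N^+$. $\square$

### Proof of Lemma 9

Shrinking $\mathcal B$ if necessary, write $\widehat H(a)=\widehat X(a)\Lambda(a)\widehat X(a)^{-1}$. Here $\Lambda(a)=\operatorname{diag}(\lambda_l(a))$, and $\widehat X(a)$ is continuous with unit diagonal and $\widehat X(0)=I$.

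For each $\rho\in\mathbb Z^N$, the analytic function $\rho\cdot\lambda(a)$ vanishes either identically or only on a null set. So for almost every $a$, every integer relation among the $\lambda_l(a)$ holds on all of $\mathcal B$. By Lemma 8, every such relation annihilates $\mathcal F$. We have $(\sigma+\mathrm i\tau)\widehat H(a)\in\mathcal L_\star(N)$ for all real $\sigma,\tau$, so Kronecker's theorem gives
$$\widehat X(a)\,\mathrm e^{\mathrm i\varphi}\,\mathrm e^{\sigma\Lambda(a)}\,\widehat X(a)^{-1}\in\mathcal E\qquad(\varphi\in\mathcal F,\ \sigma\in\mathbb R).\tag{7}$$
Since $\mathcal E$ is closed, (7) extends by continuity to every $a\in\mathcal B$.

For $m\in M_+$, put $a^\delta_{-m}=\delta^{h(m)/2}\alpha_m$ and $a^\delta_m=\overline{a^\delta_{-m}}$. Then $a^\delta\in\mathcal B$ for small $\delta$. Write $\widehat X_\delta=\widehat X(a^\delta)$ and $\Lambda_\delta=\Lambda(a^\delta)$, and define
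$$H_\delta=\delta^{D/2}\widehat H(a^\delta)\delta^{-D/2},\qquad X_\delta=\delta^{D/2}\widehat X_\delta\delta^{-D/2}.$$
By (3), the Toeplitz factor of $H_\delta$ has coefficient $\alpha_m$ at $-m$ and $\delta^{h(m)}\overline{\alpha_m}$ at $m$. Thus $H_\delta\to H$.

We have $H_\delta X_\delta=X_\delta\Lambda_\delta$, the diagonal of $X_\delta$ consists of ones, and $\Lambda_\delta\to D$. As $H$ has simple spectrum, it follows that $X_\delta\to X$. By (3) and (7),
$$X_\delta\,\mathrm e^{\mathrm i\varphi}\,\mathrm e^{\sigma\Lambda_\delta}X_\delta^{-1}\in\mathcal E.\tag{8}$$
Taking $\sigma=0$ and $\delta\to0$ proves (a).

For (b), let $E_\delta(\varphi)$ be the matrix (8) with $\mathrm e^\sigma=\beta/\delta$. The matrix $D\widehat H(a^\delta)$ is Hermitian, and the eigenvalues of $\widehat H(a^\delta)$ are real and distinct. Hence $\Delta_\delta=\widehat X_\delta^*D\widehat X_\delta$ is diagonal, and $\Delta_\delta\to D$. From $\widehat X_\delta^{-1}=\Delta_\delta^{-1}\widehat X_\delta^*D$ and $\widehat X_\delta^*=\delta^{D/2}X_\delta^*\delta^{-D/2}$, we get
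$$X_\delta^{-1}=\delta^D\Delta_\delta^{-1}X_\delta^*D\,\delta^{-D}.$$
Consequently,
$$E_\delta(\varphi)\delta^D=X_\delta\,\mathrm e^{\mathrm i\varphi}\beta^{\Lambda_\delta}\delta^{D-\Lambda_\delta}\Delta_\delta^{-1}X_\delta^*D.$$
The norm $\|D-\Lambda_\delta\|=O(\|a^\delta\|)$ is bounded by a constant times a positive power of $\delta$. Thus $\delta^{D-\Lambda_\delta}\to I$, which proves (b). $\square$

### Proof of Lemma 10

Suppose the map is not surjective. Then some nonzero $y\in\mathbb C^W$ satisfies
$$\operatorname{Im}\big(y^{\mathsf T}\Pi_WX\varphi X^{-1}\mathbf 1_{l_0}\big)=0\qquad(\varphi\in\mathcal F).\tag{9}$$
By Lemma 7,
$$y^{\mathsf T}\Pi_W(\lambda-H)^{-1}\mathbf 1_{l_0}=\frac{Z(\lambda)p(\lambda)}{\omega(\lambda)},\qquad\omega(\lambda)=\prod_{l\in N,\ h(l)\le h(l_0)}(\lambda-h(l)),$$
with a polynomial $p\ne0$ of degree less than $n$. The coefficient of $\varphi_l$ in (9) is the imaginary part of the residue of this function at $h(l)$. By the definition of $\mathcal F$, this coefficient equals one real number $C$ for all $l\in N^+$.

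Let $\Theta$ be the polynomial whose coefficients are the imaginary parts of those of $Zp$. Then
$$\Theta(h(l))=C\,\omega'(h(l))\qquad(l\in N^+\cap N_0).$$
These $3n+1$ heights are consecutive simple zeros of $\omega$, so $\omega'$ alternates in sign on them. Whether or not $C=0$, the polynomial $\Theta$ has at least $3n$ real zeros. Its degree is at most $3n-1$, so $\Theta=0$.

Thus $Zp$ has real coefficients. The conjugates of the $2n$ zeros of $Z$ are then zeros of $Zp$, and none of them is a zero of $Z$. Hence $p$ has at least $2n$ zeros, counted with multiplicity. This is a contradiction. $\square$

### Proof of Lemma 11

Put $\nu(\lambda)=(1,\lambda,\dots,\lambda^{7n-1})^{\mathsf T}$.

*Step 1: a periodic sequence of phases.* Let $\ell=2^{7n+1}$. Define the Prouhet–Thue–Morse signs $\varepsilon_k=\pm1$ (see Allouche and Shallit, 1999) by
$$\prod_{i=0}^{7n-1}(1-z^{2^i})=\sum_{k=0}^{\ell/2-1}\varepsilon_kz^k.$$
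This polynomial has a zero of order $7n$ at $z=1$. Hence $\sum_k\varepsilon_kP(k)=0$ for every polynomial $P$ of degree less than $7n$.

Consider the equation
$$\sum_{k=0}^{\ell-1}\mu_k\gamma^k\nu(k)=0,\qquad|\mu_k|=1.\tag{10}$$
At $\gamma=1$, it is solved by $\mu_k=\varepsilon_k$ and $\mu_{k+\ell/2}=\mathrm i\varepsilon_k$ for $k<\ell/2$. The derivatives of the left-hand side with respect to the arguments of the $\mu_k$ are $\mathrm i\mu_k\gamma^k\nu(k)$. At this solution they span $\mathbb C^{7n}$ over $\mathbb R$, by the Vandermonde determinant applied to each half of the indices.

By the implicit function theorem, (10) has a solution with the same spanning property for some $\gamma\in(0,1)$. Fix this solution, extend $\mu_k$ with period $\ell$, and put $\beta=\gamma^{-1/5}$. The polynomials of degree less than $7n$ form a translation-invariant space. Summing (10) over periods therefore gives
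$$\sum_{k=0}^\infty\mu_k\gamma^k\nu(k+x)=0\qquad(x\in\mathbb R).\tag{11}$$

*Step 2: the contributions of the tail.* Fix $l_0\in N_0$. Number the points of $N_r\setminus N_0$ as $j=1,\dots,2r$, with heights $h_{2k-1}=h(c')+5k-1$ and $h_{2k}=h(c')+5k$. There is just one path from $j$ to $c'$. Taking the residue of (5) at $h_j$ gives
$$\Pi_{N_0}X\mathbf 1_j=\tau_j(h_j-H_{N_0})^{-1}\mathbf 1_{c'},\qquad|\tau_j|=\frac{\prod_{i=1}^jh_i}{\prod_{i=1}^{j-1}(h_j-h_i)}.$$
Since $h_{j+2}=h_j+5$, and since $h_{2k}-h_{2k-1}=1\le h_{i+1}-h_i$ for all $i$,
$$\frac{|\tau_{j+2}|}{|\tau_j|}=\frac{h_{j+1}h_{j+2}}{(h_{j+2}-h_1)(h_{j+2}-h_2)}\to1,\qquad\frac{|\tau_{2k}|}{|\tau_{2k-1}|}=\frac{h_{2k}}{h_{2k}-h_1}\prod_{i=1}^{2k-2}\frac{h_{2k-1}-h_i}{h_{2k}-h_{i+1}}\ge1.$$

Let $\chi$ be the characteristic polynomial of $H_{N_0}$, which is real. By Lemma 7(a),
$$(\lambda-H_{N_0})^{-1}\mathbf 1_{c'}=B\nu(\lambda)/\chi(\lambda)$$
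with an invertible matrix $B$. The $l_0$-entry $p(\lambda)$ of $B\nu(\lambda)$ is a nonzero polynomial. After multiplication by $B^{-1}$, the map in the lemma becomes
$$\xi(\varphi)+\sum_{j=1}^{2r}\mathrm e^{\mathrm i\varphi_j}\beta^{h_j}g_j\nu(h_j),\qquad g_j=\frac{|\tau_j|^2\,\overline{p(h_j)}}{h_j\,\chi(h_j)^2}.\tag{12}$$
Here $\xi$ collects the terms from the columns of $X$ indexed by $N_0$. It and its first derivatives are bounded independently of $r$.

The sequence $g_j$ does not depend on $r$ and is nonzero for large $j$. By the estimates on $\tau_j$,
$$g_{j+2}/g_j\to1,\qquad g_{2r-1}/g_{2r}=O(1).\tag{13}$$

*Step 3: the limit $r\to\infty$.* Let $r>\ell$ and $\psi=(\psi_0,\dots,\psi_{\ell-1})\in\mathbb R^\ell$, and put $\psi_k=0$ for $k\ge\ell$. Define $\varphi\in\mathcal F$ as an affine function of $\psi$ by
$$\varphi_{2r-2k}=\arg\mu_k+\psi_k,\quad\varphi_{2r-2k-1}=\arg\mu_k\quad(0\le k<r),\qquad\varphi_{c'}=-\sum_{j=1}^{2r}\varphi_j,$$
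with all other entries zero.

Apply to (12) the invertible linear map sending $\nu(\lambda)$ to $\nu((h_{2r}-\lambda)/5)$, and divide by $\beta^{h_{2r}}g_{2r}$. The linear map has norm polynomial in $r$, while the divisor grows exponentially by (13). So the term coming from $\xi$ tends to zero in $C^1$ as a function of $\psi$. The remaining terms are
$$\sum_{k=0}^{r-1}\mathrm e^{\mathrm i\psi_k}\mu_k\gamma^k\frac{g_{2r-2k}}{g_{2r}}\nu(k)+\frac{g_{2r-1}}{\beta g_{2r}}\sum_{k=0}^{r-1}\mu_k\gamma^k\frac{g_{2r-1-2k}}{g_{2r-1}}\nu\Big(k+\frac15\Big).$$
By (13), the ratios inside the sums tend to one for each fixed $k$. For large $r$, they are also bounded by $C\gamma^{-k/2}$, with $C$ independent of $r$ and $k$. Dominated convergence and (11) show that the expression converges in $C^1$ to
$$\psi\mapsto\sum_{k=0}^{\ell-1}(\mathrm e^{\mathrm i\psi_k}-1)\mu_k\gamma^k\nu(k).$$

By Step 1, this map has a regular zero at $\psi=0$. Regular zeros persist under small $C^1$ perturbations. Hence (12) has a regular zero for all large $r$. There are finitely many choices of $l_0$, so one $r_0$ serves for all of them. $\square$

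### Proof of Lemma 12

Restrict to a suitable affine subspace of $\mathcal F$ through the regular zero, and parametrize it by $z\in\mathbb C^U$ so that $\Pi_U\Psi(z)=z+o(\|z\|)$. Choose $s>0$ with $\|\Pi_U\Psi(z)-z\|\le s/2$ for $\|z\|\le s$.

We have $t^{D-h_*}w\to0$. For large $t$, the continuous map
$$z\mapsto z-\Pi_U\Psi_t(z)+t^{D-h_*}w$$
therefore sends the ball $\|z\|\le s$ into itself. Brouwer's theorem gives a fixed point, and we let $\varphi_t$ be the corresponding element of $\mathcal F$.

The part of $t^{h_*-D}\Psi_t(\varphi_t)$ in $\mathbb C^U$ equals $w$. The other entries tend to zero, because $\Psi_t(\varphi_t)$ is bounded and $h(l)>h_*$ outside $U$. $\square$

### Proof of Proposition 6

It suffices to show that $u+\mathbb C^W$ lies in the closure of $\mathcal Eu$.

*Case (i).* Put $h_*=h(c)+1$, so that $U=W$ in Lemma 12. Let $\varepsilon=t^{h_*-h(l_0)}$, which tends to zero as $t\to\infty$. By (3) and Lemma 9(a), the set $\mathcal Eu$ contains
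$$t^{-D}X\mathrm e^{\mathrm i\varepsilon\varphi}X^{-1}t^Du=u+t^{h_*-D}\Psi_t(\varphi),\qquad\Psi_t(\varphi)=X\frac{\mathrm e^{\mathrm i\varepsilon\varphi}-I}{\varepsilon}X^{-1}t^{D-h(l_0)}u.$$
Since $l_0$ is the highest point of the support, $t^{D-h(l_0)}u\to u_{l_0}\mathbf 1_{l_0}$. Thus $\Psi_t(\varphi)\to\mathrm iu_{l_0}X\varphi X^{-1}\mathbf 1_{l_0}$ locally uniformly. By Lemma 10, the projection of this limit to $\mathbb C^W$ has a regular zero at $\varphi=0$. Lemma 12 gives the claim.

*Case (ii).* Take $\beta$ and $r_0$ from Lemma 11. By case (i), we may assume $l_0\in N_0$, so that $u\in\mathbb C^{N_0}$. Put $h_*=h(c')+1$, so that $U=N_0$, and let
$$\delta=t^{1-h_*/h(l_0)}.$$
Since $0<h(l_0)<h_*$, we have $\delta\to0$. Also $(t/\delta)^{h(l_0)}=t^{h_*}$. By (3) and Lemma 9(b), the set $\mathcal Eu$ contains
$$t^{-D}E_\delta(\varphi)t^Du=t^{h_*-D}\Psi_t(\varphi),\qquad\Psi_t(\varphi)=E_\delta(\varphi)\,\delta^D\,(t/\delta)^{D-h(l_0)}u,$$
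and, uniformly in $\varphi$,
$$\Psi_t(\varphi)\to u_{l_0}h(l_0)\,X\mathrm e^{\mathrm i\varphi}\beta^DD^{-1}X^*\mathbf 1_{l_0}.$$
By Lemmas 11 and 12, the closure of $\mathcal Eu$ contains $\mathbb C^{N_0}$, and hence $u+\mathbb C^W$. $\square$

### Proof of Theorem 1

Take $r=r_0$. Suppose first that $P_Wv$ has a nonzero Fourier coefficient of positive height, and put $N=N_r$. Proposition 6(ii) applies to $u=Q_N^*v$. Therefore
$$P_Wf+(P_N-P_W)v$$
is a limit of functions $Q_N\mathrm e^{\mathbf L}Q_N^*v$ with $\mathbf L\in\mathcal L_\star(N)$. This proves (2).

Otherwise, apply the same argument to $v(-x)$ and $f(-x)$. The relabeling $l\mapsto-l$ turns $T(a)D$ on $N_r$ into $T((-a_{-m})_m)D$ on $-N_r$. Since $M_\star$ and $W$ are symmetric, (2) holds with $N=-N_r$.

The final assertion follows by taking $K$ large. $\square$

### Proof of Corollary 2

Choose $K$ such that $P_Wv\neq0$ and such that $\|v-P_Wv\|$ and all $\|f_j-P_Wf_j\|$ are at most $\epsilon/3$. After the reflection used above, we may assume that $P_Wv$ has a nonzero coefficient of positive height. Put $N=N_{r_0}$ and $u^{J+1}=Q_N^*v$.

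For $j=J,\dots,1$, use Proposition 6(ii) to choose $\mathbf L_j$ so that $u^j=\mathrm e^{\mathbf L_j}u^{j+1}$ satisfies
$$\|u^j-Q_W^*f_j-(I-\Pi_W)u^{j+1}\|\le\frac{\epsilon}{3J},\qquad u^j_c\ne0.$$
The second condition can be met because it is open and holds on a dense subset of $u^{j+1}+\mathbb C^W$. It ensures that Proposition 6(ii) applies at the next step.

Adding up the errors, $u^j$ is within $\epsilon/3$ of $Q_W^*f_j+(I-\Pi_W)Q_N^*v$. Hence $\|f_j-Q_Nu^j\|\le\epsilon$. $\square$

### Proof of Corollary 3

The first claim follows from Proposition 6(i), as in the proof of Theorem 1.

For the second, let $u=Q_N^*v\ne0$. For real $\varepsilon$, put $\mathbf L_2=\varepsilon D^{-1}H^*D$. If $H=T(a)D$, then $\mathbf L_2=\varepsilon T(a)^*D\in\mathcal L_\star(N)$. The entry
$$(\mathrm e^{\mathbf L_2}u)_{c'}=h(c')^{-1}(\mathrm e^{\varepsilon H}\mathbf 1_{c'})^*Du$$
is analytic in $\varepsilon$. It is not identically zero, because $\mathbf 1_{c'}$ is cyclic. So it is nonzero for arbitrarily small $\varepsilon$. Apply Proposition 6(i) to $\mathrm e^{\mathbf L_2}u$ and let $\varepsilon\to0$. $\square$

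### Proof of Proposition 4

(a) If $|M|\le d$, there is a nonzero $\xi\in\mathbb R^d$ with $\xi\cdot m\ge0$ for all $m\in M$. Every Toeplitz factor and every $D_k$ preserves the vectors supported in $\{l\mid\xi\cdot l\ge\xi\cdot e_1\}$. Any $q_l$ with $l\ne0$ outside this half-space is orthogonal to all outputs.

(b) Write $\mathbf L=\sum_\lambda\lambda P_\lambda+Y$, with spectral projections $P_\lambda$ and nilpotent part $Y$. The vector $\mathrm e^{\mathbf L}u$ belongs to
$$\Sigma=\Big\{\mathrm e^Y\sum_\lambda\mathrm e^{\operatorname{Re}\lambda}\mu_\lambda P_\lambda u\ \Big|\ \mathbf L\in\mathcal L(N,M),\ |\mu_\lambda|=1\Big\}.$$
The eigenvalues, ordered lexicographically, are semialgebraic functions of $\mathbf L$. So are the spectral projections and $\mathrm e^Y$. Thus $\Sigma$ is the image of $\mathcal L(N,M)\times\{|\mu|=1\}^{|N|}$ under a map definable in the real field with exponentiation.

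This structure is o-minimal (Wilkie, 1996). In an o-minimal structure, neither definable images nor closures increase dimension (van den Dries, 1998, Chapter 4). The closure of $\Sigma$ therefore has real dimension at most $2d|M|+|N|$. By assumption it contains a set of real dimension $2|W|$. $\square$

### Proof of Theorem 13

*Lower bound.* For fixed $u\neq0$, the output is a smooth function of $dJ(2b+1)^d$ complex parameters. Its image contains an open subset of $\mathbb C^W$. Sard's theorem gives $dJ(2b+1)^d\ge|W|\ge(2K)^d$, and $2b+1\le3b$ gives the bound.

*Upper bound, step 1: a unipotent group.* In this proof, a layer means $\mathrm e^{\mathbf L}$ with $\mathbf L\in\mathcal L(W,M_b)$. For $m\in\mathbb Z^d$ and $\xi\in\mathbb C^d$, define $L(m,\xi)\in\mathcal L(W,\{m\})$ by
$$L(m,\xi)\mathbf 1_l=(\xi\cdot l)\mathbf 1_{l+m},$$
where $\mathbf 1_{l+m}=0$ if $l+m\notin W$. If $m,m'\ge0$ coordinatewise, then
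$$[L(m,\xi),L(m',\xi')]=L\big(m+m',\,(\xi\cdot m')\xi'-(\xi'\cdot m)\xi\big).\tag{14}$$
To see that truncation does not affect this identity, suppose $l$ and $l+m+m'$ lie in $W$. Each intermediate index then lies in $W$ or is zero, and in the latter case the next scalar factor vanishes anyway.

Let $\mathfrak n$ be the span of the $L(m,\xi)$ with $m\ge0$ and $m\neq0$. By (14), it is a Lie algebra of strictly triangular matrices. Hence $\mathcal U=\exp\mathfrak n$ is a connected unipotent algebraic group. Let $\mathfrak n_b\subset\mathfrak n$ be the span of those $L(m,\xi)$ for which also $m\in M_b$.

*Step 2: factorization in $\mathcal U$.* Put $s=\lfloor b/2\rfloor$ and $Y_k=L(se_k,e_k)\in\mathfrak n_b$. By (14), the $Y_k$ commute, and
$$[Y_k,L(m,e_j)]=(m_k-s\,e_j\cdot e_k)\,L(m+se_k,e_j).$$
The scalar is nonzero when $m_k>s$. Every nonzero $m\ge0$ can be reached from a nonzero point of $\{0,\dots,2s\}^d$ by repeatedly adding $s$ to coordinates that already exceed $s$. Therefore the spaces
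$$(\operatorname{ad}Y_1)^{i_1}\cdots(\operatorname{ad}Y_d)^{i_d}\,\mathfrak n_b\qquad(i_1,\dots,i_d\ge0)\tag{15}$$
span $\mathfrak n$.

Let $V_t=\exp(\sum_kt_kY_k)$. On $\mathfrak n$, the map $B\mapsto V_tBV_t^{-1}$ is polynomial in $t$, of degree at most $\lfloor2K/s\rfloor$ in each variable. Its coefficients are nonzero multiples of the operators in (15). Interpolating on the grid $\Gamma=\{0,\dots,\lfloor2K/s\rfloor\}^d$ gives
$$\sum_{t\in\Gamma}V_t\,\mathfrak n_b\,V_t^{-1}=\mathfrak n.$$
For any fixed ordering of $\Gamma$, the polynomial map
$$\mathfrak n_b^\Gamma\to\mathcal U,\qquad(B_t)_t\mapsto\prod_{t\in\Gamma}V_t\mathrm e^{B_t}V_t^{-1}$$
thus has surjective differential at zero. By Chevalley's theorem, its image contains a nonempty Zariski-open subset $O$ of $\mathcal U$ (Borel, 1991). For each $A\in\mathcal U$, the open sets $O$ and $AO^{-1}$ meet, since $\mathcal U$ is irreducible. So $\mathcal U=O\cdot O$.

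Each product $V_t^{-1}V_{t'}=V_{t'-t}$ is one layer. Hence every element of $\mathcal U$ is a product of $4|\Gamma|+1$ layers. By reflection, the same holds for the group $\mathcal U^-$ defined with $m\le0$.

*Step 3: transitivity.* The group $\mathcal U$ preserves the affine space $\mathcal A=\{u\in\mathbb C^W\mid u_{-c}=1\}$. For $u\in\mathcal A$ and $l\in W\setminus\{-c\}$, the vector $L(l+c,e_1)u$ equals $-K\mathbf 1_l$ plus terms at points higher than $l$. Thus $\mathfrak nu$ is the whole tangent space of $\mathcal A$. Every orbit is open and $\mathcal A$ is connected, so $\mathcal U$ acts transitively on $\mathcal A$.

Any $u\ne0$ can be moved into $\mathcal A$ by at most $4|\Gamma|+1$ layers. If $u_{-c}\ne0$, one diagonal layer $\mathrm e^{zL(0,e_1)}$ does this. Otherwise, choose $l$ with $u_l\ne0$. Then $\mathrm e^{zL(-c-l,\,l)}\in\mathcal U^-$, and
$$z\mapsto\big(\mathrm e^{zL(-c-l,\,l)}u\big)_{-c}$$
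is a polynomial with linear coefficient $(l\cdot l)u_l\neq0$. It therefore takes the value one.

Move both $u$ and $w$ into $\mathcal A$, and join their images by an element of $\mathcal U$. The inverse of a layer is a layer, so
$$J(K,b)\le3(4|\Gamma|+1)\le15|\Gamma|.$$
Finally, $s\ge b/3$ and $b\le2K$ give $|\Gamma|\le(6K/b+1)^d\le(8K/b)^d$. $\square$
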